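# How Many Particles Does a Robust Filter Need?

Claude

*Autonomous unpublished manuscript*

### Abstract

The robust particle filter of Calvet, Czellar and Ronchetti protects its importance weights against outliers. We ask how many particles it needs to be accurate at every date and for every sequence of observations. We answer this question for the bootstrap algorithm when the state is a Gaussian autoregression with independent factors and the robustified density is log-concave in the state with a bounded score. Let $K$ be the largest backward Kullback-Leibler divergence that data can create between the stationary distribution and the filter. As the memory of the state increases, with the other parameters fixed, the worst-case error of $N$ particles passes from infinity to zero at $\log N=K+O(K^{3/4}\log K)$. The exponent $K$ grows like the square of the memory. Yet the limiting proportion of effective particles has a positive lower bound that depends neither on the memory nor on the data. In the stochastic volatility example of these authors, with a million particles, a run of 100 very large observations biases the filtered mean by more than nine posterior standard deviations on average, while the entropy-based effective sample size averages more than 66%.

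**Keywords:** effective sample size, Kullback-Leibler divergence, log-concavity, particle filter, robust statistics, stochastic volatility.

# 1 Introduction

A filter estimates a hidden Markov state $x_t$, with kernel $\rho$, from observations $Y_t=\{y_1,\dots,y_t\}$. Calvet, Czellar and Ronchetti (2013), henceforth CCR, limit the impact of each observation by running Bayes' rule with a robustified density $\tilde f$:

$$\lambda_t(z)\propto \tilde f(y_t|z)\int\rho(z|x)\,\lambda_{t-1}(dx).\tag{1.1}$$

They compute (1.1) with the bootstrap algorithm of Gordon, Salmond and Smith (1993). The effective sample size stays high in their simulations, from which they conclude that robustness removes the degeneracy of particle filters. They leave the size of the computational gain open.

Robustness makes it possible to ask for a strong guarantee: a single number of particles that works at all dates and for all data. No such number exists for the standard filter in a stochastic volatility model, since one large observation moves the posterior beyond every particle. This paper shows that the number is finite for the robust filter and determines its exponent.

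As an illustration, take the stochastic volatility model of CCR, in which the log-variance has persistence $0.99$. Whatever the data, the limiting proportion of effective particles is at least 66%. Nevertheless, a run of outliers biases the filtered mean by more than four posterior standard deviations even with $10^{100}$ particles. Each outlier has a small effect, but a run of them shifts the posterior onto paths that started far in the tail of the particle cloud, where no particle was ever drawn. The weights at a single date do not reveal this.

Error bounds that hold uniformly in time go back to Del Moral and Guionnet (2001). On noncompact spaces, Whiteley (2013) and Douc, Moulines and Olsson (2014) control the asymptotic variance. Caffarel, Del Moral and de Montella (2024) and Del Moral, Gerber and Jasra (2026) give bounds for finite $N$. These results concern the rate in $N$ and do not locate the number of particles at which accuracy begins. For one step of importance sampling, Chatterjee and Diaconis (2018) show that this number is the exponential of a Kullback-Leibler divergence; see also Bickel, Li and Bengtsson (2008). Golowich et al. (2026) prove a sequential upper bound of a similar type for the mean of the particle measure, which grows linearly with the horizon. We use the same truncation idea at each date. To our knowledge, an exponent that is sufficient over an unlimited horizon and matched by a lower bound is new.

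The failure mechanism is related to the cutoff that a finite population imposes on a travelling wave (Tsimring, Levine and Kessler, 1996; Brunet and Derrida, 1997). Our description of the cloud by its log-profile follows Desmarais, Schertzer and Talyigás (2025), who obtain limits at fixed dates from concave initial profiles. We need to show in addition that concavity is recovered from an arbitrary configuration.

Section 2 defines the total impact of the data and gives a sharp bound on the effective sample size. Section 3 shows that the total impact is, to leading order, the logarithm of the critical number of particles. Section 4 presents applications, including a proof that the effective sample size misses the failure. Section 5 concludes. Assumptions and proofs are in the Appendix.

# 2 Total Impact and Weight Degeneracy

## 2.1 Model and Algorithm

The state consists of $d$ independent standardized factors:

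$$x_{t+1}=Bx_t+Q^{1/2}\varepsilon_{t+1},\qquad B=\operatorname{diag}(b_1,\dots,b_d),\qquad Q=I-B^2,$$

where the $\varepsilon_t$ are independent standard normal vectors and $x_1$ has the stationary distribution $\lambda_0=\mathcal N(0,I)$. We write $b_i=1-\gamma_i/\tau$, where $\tau$ is the *memory* of the slowest factor, and $b=1-1/\tau$ (Assumption 1).

Let $\ell_t(x)=\log\tilde f(y_t|x)$. This function is concave, and its gradient lies in a compact convex *score set* $\mathcal S$ whose extreme points are limits of scores (Assumption 2). We write $|\cdot|$ for the Euclidean norm and put $a=\max_{q\in\mathcal S}|q|$.

At date $t$, the algorithm draws $N\ge2$ particles $\tilde x_t^{(i)}$ independently from a density $p_t$. Let $\eta_t$ be their empirical measure. The robust particle filter $\lambda_t^N$ gives them probabilities $w_t^{(i)}\propto\tilde f(y_t|\tilde x_t^{(i)})$. Multinomial resampling and propagation then give

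$$p_{t+1}(z)=\sum_{i=1}^N w_t^{(i)}\rho(z|\tilde x_t^{(i)}),\qquad p_1=\lambda_0.\tag{2.1}$$

The data are fixed throughout. Expectations involving particles are taken over the simulation.

## 2.2 Total Impact

CCR measure the effect of one observation by the backward divergence between the state distributions before and after it. We apply the same measure to the whole sample.

**Definition 1 (Total impact)** *The total impact of the filter is $K=\sup_{t,Y_t}KL[\lambda_0,\lambda_t]$, where $KL[\lambda_0,\lambda_t]=\int\log(\lambda_0/\lambda_t)\,d\lambda_0$.*

Let

$$A_n=\max_{q_0,\dots,q_{n-1}\in\mathcal S}\Big|\sum_{j=0}^{n-1}B^jq_j\Big|,\qquad A=\sup_nA_n.$$

Then

$$a\tau/\gamma_d\le A\le a\tau,\qquad A_n\ge(1-b^n)A.\tag{2.2}$$

**Proposition 1 (Value of the total impact)** *Under Assumptions 1 and 2, $K=A^2/2$.*

The total impact is therefore of order $\tau^2$.

## 2.3 Effective Sample Size

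Following Kong, Liu and Wong (1994), let $ESS_t=1/\sum_i(w_t^{(i)})^2$.

**Proposition 2 (Nondegeneracy of the weights)** *Under Assumptions 1 and 2, for every $t$ and $Y_t$, the ratio $ESS_t/N$ converges in probability as $N\to\infty$ to a limit that is at least $e^{-a^2}$. This constant cannot be improved.*

The bound does not involve $\tau$. It establishes, for arbitrary data, the nondegeneracy that CCR observe in simulations.

# 3 The Critical Number of Particles

## 3.1 A Lower Bound on the Error

**Definition 2 (Worst-case error)** *The worst-case error of the robust particle filter is*

$$\mathcal E(N)=\sup_{t,Y_t}\ \sup_{\phi}\ \mathbb E\,|\lambda_t^N(\phi)-\lambda_t(\phi)|,$$

*where $\phi$ ranges over the 1-Lipschitz functions on $\mathbb R^d$.*

The error is thus measured in stationary standard deviations. Since $N$ Gaussian draws reach about $\sqrt{2\log N}$ standard deviations, we put

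$$r=\sqrt{2\log N}.$$

**Proposition 3 (Explicit lower bound)** *Under Assumptions 1 and 2, for every $N\ge2$ and $n\ge1$,*

$$\mathcal E(N)\ge\frac{(A_n-r)_+^2}{2na}-\frac a2 .$$

## 3.2 The Threshold

The main result shows that the reach $r=A$, that is $\log N=K$, is also sufficient.

**Proposition 4 (Critical number of particles)** *Let Assumptions 1 and 2 hold. There are constants $C$ and $\tau_0$, depending only on $d$, $\gamma_1,\dots,\gamma_d$ and $\mathcal S$, such that for $\tau\ge\tau_0$:*

1. *if $\sqrt{2\log N}\le\sqrt{2K}-C\sqrt\tau\log\tau$, then $\mathcal E(N)\ge\log\tau$;*
2. *if $\sqrt{2\log N}\ge\sqrt{2K}+C\sqrt\tau\log\tau$, then $\mathcal E(N)\le1/\log N$.*

*Hence, for every fixed $\epsilon>0$, the smallest $N^*$ such that $\mathcal E(N^*)\le\epsilon$ satisfies*

$$\log N^*=K+O(K^{3/4}\log K)\qquad\text{as }\tau\to\infty.$$

*If $\log N\le\kappa K$ for a fixed $\kappa<1$, then $\mathcal E(N)$ is at least a positive multiple of $\tau$ for large $\tau$.*

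The difficulty in part 2 is that the horizon is unlimited. Sooner or later the cloud takes an atypical shape, for instance with two distant clusters. Such a cloud can be more sensitive to future data than the exact filter ever is, so the forgetting property of the exact filter is not enough. We show that the cloud repairs itself. Within $O(\tau\log r)$ dates, with high probability, its log-density regains approximate concavity with the curvature of $\lambda_0$. The key observation is that sampling deletes only the regions of lowest density, and this hardly lowers the concave envelope between two occupied points.

**Remark 1** *The asymptotic variance gives the wrong exponent. Let $d=1$, $\ell_t(x)=ax$ and $n=\lceil\tau\log\tau\rceil$. In the usual expansion of the asymptotic variance of $\lambda_n^N(x)$ (Chopin, 2004), the first date alone contributes $b^{2(n-1)}(1+A_n^2)e^{A_n^2}=e^{2K-O(\tau)}$. To leading order in the exponent, the critical number is the square root of this value.*

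# 4 Applications

## 4.1 Stochastic Volatility

Let $y_t=e^{V_t/2}\epsilon_t$, where $\epsilon_t$ is standard normal and $V_t=\bar V+s\cdot x_t$ with $s\ne0$. The robustified Gaussian of CCR, with tuning constant $c>1$, satisfies

$$\frac{\partial\log\tilde f}{\partial V}=\frac{\min(y^2e^{-V},c)-1}{2}.$$

For their Student $t$ variant with $c-1$ degrees of freedom, the minimum is replaced by $cy^2e^{-V}/(c+y^2e^{-V})$. Both derivatives are nonincreasing in $V$. They equal $-1/2$ at $y=0$ and tend to $(c-1)/2$ as $|y|\to\infty$. Assumption 2 therefore holds with $\mathcal S=[-1/2,(c-1)/2]\,s$. With $\theta=\max(1,c-1)/2$,

$$a=\theta|s|,\qquad K=\frac{\theta^2}{2}\sum_{i=1}^d\frac{s_i^2}{(1-b_i)^2}.$$

The total impact is additive over the factors.

Table 1 evaluates these formulas for the model in Section 4.3 of CCR, where $d=1$, $b=0.99$ and $s^2=0.01/(1-b^2)$.

Table 1: Weight degeneracy and total impact

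| Filter | $\theta$ | Bound $e^{-a^2}$ | Smallest $ESS_t/N$ reported by CCR | $K$ |
|---|---|---|---|---|
| Robustified Gaussian, $c=2.8$ | 0.90 | 66.6% | 71.09% | 2,035 |
| Student $t$, 4.9 degrees of freedom | 2.45 | 4.9% | 46.13% | 15,082 |

No tuning constant brings $K$ below 628 in this model, because $\theta\ge1/2$. The constants in Proposition 4 are not explicit, so the last column gives only the leading term of $\log N^*$.

## 4.2 Failure with Balanced Weights

Consider one factor and linear log-weights $\ell_t(x)=qx$. In the volatility model, a run of zero returns gives $q=-s/2$ exactly. A run of outliers gives $q=(c-1)s/2$ in the limit as their size grows. The exact filter then has unit variance. Define

$$\mathrm{bias}_t=|\lambda_t(x)-\mathbb E\lambda_t^N(x)|,\qquad H_t=\sum_iw_t^{(i)}\log(Nw_t^{(i)}).$$

The quantity $Ne^{-H_t}$ is the entropy-based effective sample size.

**Proposition 5 (Undetected failure)** *Let Assumption 1 hold with $d=1$, and let $\ell_t(x)=qx$ for all $t$, where $q\neq0$.*

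1. *For all $N\ge2$ and $t_0,n\ge1$,*
$$\frac1n\sum_{t=t_0}^{t_0+n-1}\mathrm{bias}_t\ge\frac{[\,|q|\tau(1-b^n)-r\,]_+^2}{2n|q|}-\frac{|q|}2 .$$
2. *For all $N\geq2$ and $n\ge1$, $\ n^{-1}\sum_{t=1}^n\mathbb EH_t\le q^2$.*
3. *If $\tau\to\infty$ with $q$ fixed and $\log N\ge\kappa\tau^2$ for a fixed $\kappa>0$, then*
$$\sup_n\frac1n\sum_{t=1}^n\mathbb E\log(N/ESS_t)\le q^2+o(1).$$

Thus when $\log N$ is a fixed fraction of $K$, the bias under the extreme score is of order $\tau$, while the effective sample size is on average as good as the bound of Proposition 2.

Parts 1 and 2 apply directly to the robustified Gaussian of Table 1. With $N=10^6$, the average bias exceeds 3 over a run of 30 outliers and 9 over a run of 100. Over either run, the expected value of $e^{-H_t}$ averages more than 66%. A run of 100 zero returns gives a bound of about 4. With $N=10^{100}$, the average bias over 200 outliers still exceeds 4.

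**Remark 2** *Looking one observation ahead does not remove the obstruction. For linear log-weights $q_t\cdot x$, the fully adapted auxiliary filter (Pitt and Shephard, 1999) is a deterministic translate of the bootstrap filter with log-weights $(Bq_{t+1})\cdot x$. The proof of Proposition 3 then bounds its bias from below, with $A_n-a$ in place of $A_n$.*

## 4.3 Linear Model with Huber Errors

Let $\tilde f(y|x)\propto\exp[-\varphi_k(y-s\cdot x)]$, where $\varphi_k$ is the loss of Huber (1964), whose derivative is the identity clipped at $\pm k$. Assumption 2 holds with $\mathcal S=[-k,k]\,s$. Propositions 1 to 4 apply with $K=\tfrac12k^2\sum_is_i^2/(1-b_i)^2$.

# 5 Conclusion

In the models considered here, robustness makes the worst-case number of particles finite and keeps the weights balanced. These two benefits have very different sizes. The effective sample size is governed by the score bound $a$ of a single observation. The number of particles is governed by the total impact, which is of order $a^2\tau^2$ and enters exponentially.

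The unfavorable data are runs of observations that push in the same direction, and our lower bounds do not concern isolated outliers. The results also leave out finite state spaces and the location filters of CCR, whose truncation depends on the current forecast. Natural next questions are the exact size of the bias below the threshold and the threshold under a constraint on the length of runs.

# A General Assumptions

**Assumption 1 (State)** *The state follows the autoregression of Section 2.1, with $b_i=1-\gamma_i/\tau$ and $1=\gamma_1\le\dots\le\gamma_d<\tau$.*

**Assumption 2 (Robustified density)** *The function $\tilde f(y|x)$ is positive and does not depend on past observations. For every $y$, $\log\tilde f(y|\cdot)$ is concave and continuously differentiable. All its gradients belong to a compact convex set $\mathcal S$ with $0\in\mathcal S\ne\{0\}$. For every extreme point $q$ of $\mathcal S$, there are observations $y^{(k)}$ such that $\nabla_x\log\tilde f(y^{(k)}|x)\to q$ for all $x$.*

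# B Proofs

## Preliminaries

The letter $C$ denotes constants that depend only on $d$, the $\gamma_i$ and $\mathcal S$. Let $\|u\|=|Q^{-1/2}u|$ and $\chi=(2\gamma_d)^{-1/2}$, so that

$$\chi\sqrt\tau\,|u|\le\|u\|\le\sqrt\tau\,|u|,\qquad\|Bu\|\le b\|u\|.$$

Let $\mathcal F_t$ be generated by the particles up to date $t$. Put $M_t=\max_i|\tilde x_t^{(i)}|$ and $M_0=0$. Whatever the weights, $M_{t+1}\le bM_t+(2\gamma_d/\tau)^{1/2}\max_i|\varepsilon_{t+1}^{(i)}|$. Gaussian maxima have moments of order $r$, so for every $k\ge1$,

$$\sup_{t,Y_t}(\mathbb EM_t^k)^{1/k}\le C_k\sqrt\tau\,r.\tag{B.1}$$

We use two classical results. Marginals of log-concave functions are log-concave (Prékopa, 1973). If $\nu\propto e^h\mathcal N(m,\Sigma)$ with $h$ concave, then (Brascamp and Lieb, 1976)

$$\operatorname{Var}_\nu(f)\le\nu(\nabla f\cdot\Sigma\nabla f).\tag{B.2}$$

Fix $t$ and a 1-Lipschitz function $\phi$. For $j\le t$, define

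$$h_j(x)=\log\mathbb E\big[e^{\sum_{i=j}^t\ell_i(x_i)}\,\big|\,x_j=x\big],\qquad\phi_j(x)=e^{-h_j(x)}\,\mathbb E\big[\phi(x_t)e^{\sum_{i=j}^t\ell_i(x_i)}\,\big|\,x_j=x\big].$$

The following lemma is a variant of known contraction properties of log-concave filters (Whiteley, 2021).

**Lemma 1**

1. *The function $h_j$ is concave and $A$-Lipschitz.*
2. *The filter $\lambda_t$ and the predictive distribution $\lambda_{t-1}\rho$ have the form $e^\Lambda\lambda_0$, with $\Lambda$ concave and $A$-Lipschitz.*
3. *The smoothing distribution $\lambda_{j|t}\propto e^{h_j}(\lambda_{j-1}\rho)$ satisfies $\lambda_{j|t}(|x|)\le2A+\sqrt d$.*
4. *The function $\phi_j$ is $(b^{t-j}/\chi)$-Lipschitz.*

**Proof of Lemma 1.** Write $x_i$ as $B^{i-j}x$ plus noise. Concavity follows from Prékopa's theorem. The gradient $\nabla h_j$ is an average of vectors $\sum_iB^{i-j}\nabla\ell_i(x_i)$, each of norm at most $A$. Part 2 follows in the same way, because the stationary chain is reversible.

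Hence $\lambda_{j|t}=e^\Lambda\lambda_0$ with $|\nabla\Lambda|\le2A$. Integration by parts gives $\lambda_{j|t}(|x|^2)=d+\lambda_{j|t}(x\cdot\nabla\Lambda)$, which implies part 3.

Finally, $\phi_j(x)=\nu_x(\phi_{j+1})$ with $\nu_x\propto e^{h_{j+1}}\mathcal N(Bx,Q)$. Its derivative in direction $u$ is the covariance under $\nu_x$ of $\phi_{j+1}(z)$ and $z\cdot Q^{-1}Bu$. By (B.2) and Cauchy-Schwarz, each step multiplies the Lipschitz constant for $\|\cdot\|$ by at most $b$. Comparing the two norms gives part 4. □

*Linear limits.* Let $q_1,\dots,q_n$ be extreme points of $\mathcal S$. By Assumption 2, there are data along which $\ell_t(x)-\ell_t(0)\to q_t\cdot x$ for $t\le n$. These functions are bounded by $a|x|$, so the exact filters and their moments converge by dominated convergence. The joint density of the particles converges pointwise, hence in total variation. By (B.1), expected particle means converge as well. We may therefore use $\ell_t(x)=q_t\cdot x$ when bounding suprema over the data from below. By convexity, the maximum defining $A_n$ is attained at extreme points.

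## Proof of Proposition 1

Write $\lambda_t=e^\Lambda\lambda_0$, and let $\nu_u\propto e^{u\Lambda}\lambda_0$. Taylor's formula, Lemma 1 and (B.2) give

$$KL[\lambda_0,\lambda_t]=\log\lambda_0(e^\Lambda)-\lambda_0(\Lambda)=\int_0^1(1-u)\operatorname{Var}_{\nu_u}(\Lambda)\,du\le A^2/2.$$

For linear log-weights, $\lambda_n=\mathcal N(\sum_tB^{n-t}q_t,I)$. The divergence then equals $A_n^2/2$ for a suitable choice of the $q_t$. □

## Proof of Proposition 2

Let $\nu=\lambda_{t-1}\rho$. For every Lipschitz $f$, $\eta_t(e^f)\to\nu(e^f)$ in probability. This follows by induction on $t$: the function $\log\int\rho(z|\cdot)e^{f(z)}dz$ is Lipschitz, and the conditional variance $\le p_t(e^{2f})/N$ tends to zero in probability.

With $\psi(u)=\log\nu(e^{u\ell_t})$, the limit of $\log(N/ESS_t)$ is $\psi(2)-2\psi(1)+\psi(0)$. Lemma 1 and (B.2) give $\psi''\le a^2$ on $[0,2]$, so the limit is at most $a^2$. Equality holds for $t=1$ and $\ell_1(x)=q\cdot x$ with $|q|=a$. □

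## Proof of Proposition 3

Take $\ell_t(x)=q_t\cdot x$. The exact predictive distribution at date $t$ is $\mathcal N(m_t,I)$, with $m_1=0$ and $m_{t+1}=B(m_t+q_t)$. Define

$$\psi_t(\zeta)=\log\eta_t(e^{\zeta\cdot x}),\qquad D_t(\zeta)=m_t\cdot\zeta+\tfrac12|\zeta|^2-\mathbb E\psi_t(\zeta).$$

By (2.1),

$$\log p_{t+1}(e^{\zeta\cdot x})=\psi_t(q_t+B\zeta)-\psi_t(q_t)+\tfrac12\zeta\cdot Q\zeta.\tag{B.3}$$

The exact cumulant functions satisfy the same recursion. Jensen's inequality therefore gives $D_1\ge0$ and

$$D_{t+1}(\zeta)\ge D_t(q_t+B\zeta)-D_t(q_t).\tag{B.4}$$

Iterating (B.4), we obtain

$$D_1\Big(\sum_{t=1}^nB^{t-1}q_t\Big)\le\sum_{t=1}^nD_t(q_t).\tag{B.5}$$

The next step is the standard bound for the random energy model of Derrida (1981). Let $|\zeta|\ge r$ and $\zeta^*=r\zeta/|\zeta|$. Comparison of $\ell^p$ norms gives

$$\psi_t(\zeta)+\log N\le(|\zeta|/r)[\psi_t(\zeta^*)+\log N].$$

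Since $\log N=r^2/2$, it follows that

$$D_t(\zeta^*)\ge0\quad\Longrightarrow\quad D_t(\zeta)\ge\tfrac12(|\zeta|-r)^2.\tag{B.6}$$

Choose the $q_t$ so that the argument of $D_1$ in (B.5) has norm $A_n$. The left side of (B.5) is then at least $(A_n-r)_+^2/2$. On the right side, Jensen's inequality gives

$$D_t(q_t)\le q_t\cdot[m_t-\mathbb E\eta_t(x)]+\tfrac12|q_t|^2.\tag{B.7}$$

The bracket is zero for $t=1$ and equals $B[\lambda_{t-1}(x)-\mathbb E\lambda^N_{t-1}(x)]$ afterwards. Thus $D_t(q_t)\le a\,\mathcal E(N)+a^2/2$, and the proposition follows. □

## Proof of Proposition 4

For part 1, apply Proposition 3 with $n=\lceil\tau\log\tau\rceil$, for which (2.2) gives $A_n\ge A-a$. For the final assertion, take $n=\lceil u\tau\rceil$ with $1-e^{-u}>\sqrt\kappa$. The expansion of $\log N^*$ follows from parts 1 and 2, since $K$ is of order $\tau^2$.

It remains to prove part 2. Assume $r\ge A$, so that $\tau\le Cr$, and take $\tau$ large. Set

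$$L=\log r,\qquad W=\sqrt\tau\,L,\qquad T=\lceil20\tau L\rceil,\qquad R=r^2.$$

Then $b^T\le r^{-20}$ and $T\le r^2$. Let $\mathcal B=\{|x|\le R\}$ and $g_j=\log p_j$.

We show that $\mathcal E(N)\le r^{-2}$ whenever $r\ge A+C_*W$, for a suitable constant $C_*$. This suffices. Indeed, the condition holds at $r=A+2C_*\sqrt\tau\log\tau$, which is less than $\tau^2$, and $r-C_*\sqrt\tau\log r$ is increasing for $r\ge A$.

**Regular dates.** Partition $\mathbb R^d$ into cubes of side $r^{-4}$. At most $Cr^{6d}$ of them meet $\mathcal B$. Let $k=6d+30$. Call date $j$ *regular* if $M_{j-1}\le R/2$, $M_j\le R/2$, and every cube $J$ meeting $\mathcal B$ satisfies

$$\eta_j(J)\le r^kp_j(J),\qquad\eta_j(J)\ge p_j(J)/2\ \text{ if }Np_j(J)\ge r^k.$$

By (B.1) and the conditional Markov and Chebyshev inequalities, a given date is irregular with probability at most $Cr^{-30}$.

If $M_{j-1}\le R/2$, then (2.1) gives $|\nabla g_j|\le Cr^3$ on $\{|x|\le R+1\}$. Thus $g_j$ varies by at most $C/r$ on each cube meeting $\mathcal B$. The same is true of $x\mapsto\ell_j(x)-\frac12\|z-Bx\|^2$ for $z\in\mathcal B$.

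Let $j$ be regular, and let $\mathcal A_j$ be the intersection of $\mathcal B$ with the union of the closures of the occupied cubes. An occupied cube has $\eta_j(J)\ge1/N$. It therefore satisfies $Np_j(J)\ge r^{-k}$ and $r^{-k}\le\eta_j(J)/p_j(J)\le r^k$. Conversely, a cube meeting $\mathcal B$ with $Np_j(J)\ge r^k$ is occupied. Hence, for a constant $C_1$,

$$\{x\in\mathcal B:g_j(x)\ge-\log N+C_1L\}\subset\mathcal A_j\subset\{x:g_j(x)\ge-\log N-C_1L\}.\tag{B.8}$$

Now group the terms of (2.1) by cube and compare the sum with its largest group. Increasing $C_1$ if necessary, we obtain for all $z\in\mathcal B$

$$\Big|g_{j+1}(z)-\mu_j-\max_{x\in\mathcal A_j}\big\{g_j(x)+\ell_j(x)-\tfrac12\|z-Bx\|^2\big\}\Big|\le C_1L,\tag{B.9}$$

where $\mu_j$ does not depend on $z$.

**Concavity along segments.** For $\xi_0,\xi_1\in\mathcal B$, write $\xi_\beta=(1-\beta)\xi_0+\beta\xi_1$. For $\alpha\in(0,1)$, let

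$$\Gamma_j(\xi_0,\xi_1;\alpha)=\sup_\beta\mathrm E\,g_j(\xi_\beta)-(1-\alpha)g_j(\xi_0)-\alpha g_j(\xi_1).$$

Here $\beta$ ranges over finitely valued random variables in $[0,1]$ with mean $\alpha$, and $\mathrm E$ averages over $\beta$ only. Thus $\Gamma_j\ge0$ is the height above the chord of the concave envelope of $g_j$ on the segment.

**Lemma 2** *Let $j$ be regular, let $z_0,z_1\in\mathcal B$, and let $\xi_0,\xi_1$ be corresponding maximizers in (B.9). Put $\Delta=\xi_1-\xi_0$, $\Delta'=z_1-z_0$ and $U=\Delta'-B\Delta$. For each $\alpha$, there is a number $G\ge(\|\Delta'\|-b\|\Delta\|)_+^2$ such that*

$$\Gamma_{j+1}(z_0,z_1;\alpha)\ge\Gamma_j(\xi_0,\xi_1;\alpha)+\tfrac12\alpha(1-\alpha)G-4C_1L.$$

*Suppose in addition that $\Gamma_j(\xi,\xi';1/2)>2C_1L$ for all $\xi,\xi'\in\mathcal B$ with $|\xi-\xi'|>m$. If $\Delta\ne0$, then also $G\ge(1-2m/|\Delta|)\|U\|^2$.*

**Proof of Lemma 2.** For endpoints in $\mathcal A_j$, define $\bar\Gamma_j$ like $\Gamma_j$, under the restriction $\xi_\beta\in\mathcal A_j$. We claim that

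$$\bar\Gamma_j\ge\Gamma_j-2C_1L.\tag{B.10}$$

Indeed, if $\xi_\beta\notin\mathcal A_j$, then (B.8) gives $g_j(\xi_\beta)\le\min\{g_j(\xi_0),g_j(\xi_1)\}+2C_1L$. Replace such a value of $\beta$ by $0$ or $1$, with probabilities $1-\beta$ and $\beta$. This preserves the mean and loses at most $2C_1L$.

Since $\mathcal A_j$ is compact, $\bar\Gamma_j(\xi_0,\xi_1;\alpha)$ is attained by a variable $\beta$ that is constant or takes two values $\beta_-<\alpha<\beta_+$. Let $\omega=\operatorname{Var}(\beta)/[\alpha(1-\alpha)]\in[0,1]$. For $\varrho\in[0,1]$, the variable $\beta'=\alpha+\varrho(\beta-\alpha)$ lies in $[0,1]$ and has mean $\alpha$. Expanding the square gives

$$\begin{aligned}\mathrm E\|z_{\beta'}-B\xi_\beta\|^2={}&(1-\alpha)\|z_0-B\xi_0\|^2+\alpha\|z_1-B\xi_1\|^2\\&-\alpha(1-\alpha)\big[\|U\|^2-\omega\|\varrho\Delta'-B\Delta\|^2\big].\end{aligned}$$

Use $\xi_\beta$ as a candidate in (B.9) at the point $z_{\beta'}$. Concavity of $\ell_j$ and (B.10) give the stated inequality, with

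$$G=\|U\|^2-\omega\min_{0\le\varrho\le1}\|\varrho\Delta'-B\Delta\|^2.$$

The choice $\varrho=1$ shows that $G\ge(1-\omega)\|U\|^2\ge0$.

Suppose that $\|\Delta'\|>\|B\Delta\|$. The unconstrained minimizer $\varrho^*$ satisfies $\varrho^*\le\|B\Delta\|/\|\Delta'\|<1$. If $\varrho^*\ge0$, then $G\ge(1-\varrho^*)^2\|\Delta'\|^2\ge(\|\Delta'\|-\|B\Delta\|)^2$. If $\varrho^*<0$, the choice $\varrho=0$ gives $G\ge\|\Delta'\|^2$. This proves the first bound on $G$.

The second bound is immediate if $\beta$ is constant. Otherwise, optimality of $\beta$ implies that no point of $\mathcal A_j$ between $\xi_{\beta_-}$ and $\xi_{\beta_+}$ lies above their chord. Thus $\bar\Gamma_j(\xi_{\beta_-},\xi_{\beta_+};1/2)=0$. By (B.10) and the hypothesis, $(\beta_+-\beta_-)|\Delta|\le m$. Since

$$\operatorname{Var}(\beta)=(\alpha-\beta_-)(\beta_+-\alpha)\le\min(\alpha,1-\alpha)(\beta_+-\beta_-),$$

we obtain $\omega\le2m/|\Delta|$. □

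**Lemma 3** *If all dates in $[j-2T,j-1]\cap[1,\infty)$ are regular, then for all $\xi_0,\xi_1\in\mathcal B$ and $\alpha\in(0,1)$,*

$$\Gamma_j(\xi_0,\xi_1;\alpha)\ge\frac{\alpha(1-\alpha)}{2(1+1/r)}\,(|\xi_1-\xi_0|-CW)_+^2-CW^2.$$

**Proof of Lemma 3.** Let $j_0=\max(1,j-2T)$. Put $j_1=j_0+T$ if $j_0>1$, and $j_1=1$ otherwise. We first obtain some curvature and then improve it to the sharp value. In the induction hypotheses, $\Delta$ denotes the difference of the two endpoints.

*First stage.* We claim that for $j_0\le i\le j$,

$$\Gamma_i\ge\tfrac12\alpha(1-\alpha)(1-b^2)(\|\Delta\|-\delta_i)_+^2-4C_1L(i-j_0),\qquad\delta_i=b^{i-j_0}\delta_{j_0}.$$

If $j_0>1$, the claim holds at $j_0$ with $\delta_{j_0}=2R\sqrt\tau$, whatever the configuration, because $\Gamma_{j_0}\ge0$. If $j_0=1$, it holds with $\delta_1=0$, because $\Gamma_1=\frac12\alpha(1-\alpha)|\Delta|^2$.

In the notation of Lemma 2, $(\|\Delta'\|-b\delta_i)_+\le b(\|\Delta\|-\delta_i)_++\sqrt G$. Cauchy-Schwarz then gives

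$$(1-b^2)(\|\Delta'\|-b\delta_i)_+^2\le(1-b^2)(\|\Delta\|-\delta_i)_+^2+G,$$

which is the induction step.

For $j_1\le i\le j$ we have $\delta_i\le1$. Since $1-b^2\ge1/\tau$ and $LT\le CW^2$, it follows that

$$\Gamma_i\ge\tfrac12\alpha(1-\alpha)\chi^2(|\Delta|-1)_+^2-CW^2.\tag{B.11}$$

The additional hypothesis of Lemma 2 therefore holds at these dates with $m=CW\ge1$.

*Second stage.* Let $\delta=4m/\chi$. We claim that for $j_1\le i\le j$,

$$\Gamma_i\ge\frac{\alpha(1-\alpha)}{2v_i}(|\Delta|-\delta)_+^2-CW^2-4C_1L(i-j_1),\qquad v_{i+1}=1+b^2(v_i-1).$$

If $j_0>1$, then (B.11) starts the induction with $v_{j_1}=\chi^{-2}$. If $j_0=1$, we start with $v_1=1$.

Write $X=|\Delta|$, $Y=|\Delta'|$, $v=v_i$ and $v'=v_{i+1}\in[1,v]$. By Lemma 2, it suffices to show for $Y>\delta$ that

$$(X-\delta)_+^2/v+G\ge(Y-\delta)^2/v'.\tag{B.12}$$

If $X\le\chi Y/2$, the first bound on $G$ gives $G\ge\tau\chi^2Y^2/4\ge Y^2$, and (B.12) holds.

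Otherwise $2m/X\le\delta/Y$, so the second bound gives $G\ge(1-\delta/Y)\|U\|^2$. Apply Cauchy-Schwarz to each coordinate of $\Delta'=B\Delta+U$. Since $b_l^2v+1-b_l^2\le v'$ for every $l$, we get $Y^2\le v'(X^2/v+\|U\|^2)$. With $\bar X=X\sqrt{v'/v}$, we therefore have

$$v'G\ge(1-\delta/Y)(Y^2-\bar X^2),\qquad(X-\delta)_+^2/v\ge(\bar X-\delta)_+^2/v'.$$

If $\bar X\ge Y$, the second inequality gives (B.12). If $\bar X<Y$, then (B.12) follows from

$$(Y-\delta)^2-(\bar X-\delta)_+^2=\int_{\bar X}^Y2(u-\delta)_+\,du\le(1-\delta/Y)(Y^2-\bar X^2).$$

Finally, $v_j\le1+\chi^{-2}b^{2T}\le1+1/r$. □

**Weights induced by future data.** The curvature bound controls the effect of any sequence of later observations.

**Lemma 4** *There is a constant $C_*$ with the following property. Let $r\ge A+C_*W$ and let the hypothesis of Lemma 3 hold. Let $h$ be $A$-Lipschitz and let $\pi\propto e^hp_j$ be a probability density. Then there is a set $S\subset\mathcal B$, determined by $\pi$, such that*

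$$\int_{S^c}(1+|x|)\,\pi(x)\,dx\le r^{-18},\qquad\pi/p_j\le Nr^{-40}\ \text{ on }S.$$

**Proof of Lemma 4.** Let $S=\{x\in\mathcal B:\pi(x)\ge r^{-2d-21}\}$. The set $\mathcal B\setminus S$ contributes at most $Cr^{-19}$ to the integral.

The density $p_j$ is a mixture of Gaussians with means $|\bar x|\le R/2$ and covariance at most $I$. After tilting by $e^h$ and normalizing, each component has density at most $e^{A|x-\bar x|+A\sqrt d}$ with respect to the original one, by Jensen's inequality. Since $A\le r=\sqrt R$, the complement of $\mathcal B$ contributes at most $e^{-r}$. This proves the first assertion.

We also have $p_j(\mathcal B)\ge1/2$, so $\max_{\mathcal B}g_j\ge-CL$. Since $\log\pi$ varies by at most 1 on each cube meeting $\mathcal B$, we have $\max_{\mathcal B}\log\pi\le CL$.

Let $\xi_0\in S$, let $\xi_1$ maximize $g_j$ on $\mathcal B$, and put $X=|\xi_1-\xi_0|$. The point $\xi_0$ maximizes $g_j+h$ on $\mathcal B$ up to $CL$. Hence $g_j(\xi_\beta)\le g_j(\xi_0)+CL+\beta AX$ for all $\beta\in[0,1]$, and

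$$\Gamma_j(\xi_0,\xi_1;\alpha)\le CL+\alpha AX-\alpha[g_j(\xi_1)-g_j(\xi_0)].$$

Combine this with Lemma 3 and maximize over $X$:

$$g_j(\xi_1)-g_j(\xi_0)\le CAW+\frac{(1+1/r)A^2}{2(1-\alpha)}+\frac{CW^2}{\alpha}.$$

With $\alpha=W/(A+W)$, the right side is at most $\frac12(A+C_2W)^2$ for a constant $C_2$. Therefore $\log(\pi/p_j)\le\frac12(A+C_2W)^2+CL$ on $S$.

Take $C_*=C_2+1$. Then $\log N-\frac12(A+C_2W)^2\ge rW/2$, which exceeds $(C+40)L$ for large $\tau$. □

**Summing the errors.** Fix $t$, $Y_t$ and $\phi$. Let $\Phi_j(\nu)=\nu(e^{h_j}\phi_j)/\nu(e^{h_j})$. Then

$$\Phi_t(\eta_t)=\lambda_t^N(\phi),\qquad\Phi_{j+1}(p_{j+1})=\Phi_j(\eta_j),\qquad\lambda_t(\phi)=\lambda_{j|t}(\phi_j).$$

With $t_1=\max(1,t-T)$, we obtain the usual telescoping sum

$$\lambda_t^N(\phi)-\lambda_t(\phi)=\sum_{j=t_1}^t[\Phi_j(\eta_j)-\Phi_j(p_j)]+[\Phi_{t_1}(p_{t_1})-\lambda_t(\phi)].\tag{B.13}$$

Let $\Omega$ be the event that all dates in $[t-3T,t]\cap[1,\infty)$ are regular. Then $\mathbb P(\Omega^c)\le Cr^{-28}$.

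The last bracket in (B.13) vanishes if $t_1=1$. Otherwise it is the difference of two averages of $\phi_{t_1-1}$, one over the particles and one under $\lambda_{t_1-1|t}$. By Lemma 1, it is at most $Cb^TR\le Cr^{-18}$ in absolute value on $\Omega$.

For $t_1\le j\le t$, the hypothesis of Lemma 3 defines an $\mathcal F_{j-1}$-measurable event that contains $\Omega$. On that event, apply Lemma 4 with $h=h_j$, and put $w=\pi/p_j$. Let $|f(x)|\le C(1+|x|)$. We bound the variance on $S$ and the mean outside $S$, as in Chatterjee and Diaconis (2018):

$$\mathbb E\big[\,|\eta_j(wf)-\pi(f)|\ \big|\ \mathcal F_{j-1}\big]\le\big[p_j(w^2f^2\mathbf 1_S)/N\big]^{1/2}+2\pi(|f|\mathbf 1_{S^c})\le Cr^{-18}.$$

This applies to the constant 1 and to $f=\phi_j-\phi_j(0)$. With $\hat f=\eta_j(wf)/\eta_j(w)$,

$$\Phi_j(\eta_j)-\Phi_j(p_j)=\hat f\,[1-\eta_j(w)]+\eta_j(wf)-\pi(f),$$

and $|\hat f|\le CR$ on $\Omega$. Each of the at most $T+1$ terms of the sum thus contributes at most $Cr^{-16}$ to the expected absolute error on $\Omega$.

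On $\Omega^c$, the error is at most $M_t+2A+\sqrt d$. By (B.1) and Cauchy-Schwarz, this contributes at most $Cr^{3/2-14}$. The total is less than $r^{-2}\le1/\log N$, uniformly in $t$, $Y_t$ and $\phi$. □

## Proof of Proposition 5

By symmetry, take $q>0$. We keep the notation of the proof of Proposition 3 and first show that $D_t$ is nondecreasing on $[0,\infty)$.

Let $\zeta\ge0$. Given $\mathcal F_{t-1}$, a particle selected with probability proportional to $e^{\zeta\tilde x_t^{(i)}}$ has density

$$p_t(x)\,e^{\zeta x}\cdot N\,\mathbb E\Big[\Big(e^{\zeta x}+\sum_{i\ge2}e^{\zeta\tilde x_t^{(i)}}\Big)^{-1}\,\Big|\,\mathcal F_{t-1}\Big].$$

The last factor is nonincreasing in $x$. By Chebyshev's covariance inequality, the mean of this density is at most the mean of the density proportional to $p_t(x)e^{\zeta x}$. Differentiating (B.3), we obtain

$$D_1'(\zeta)\ge0,\qquad D_{t+1}'(\zeta)\ge bD_t'(q+b\zeta).$$

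By induction, $D_t'\ge0$ and $D_t\ge0$ on $[0,\infty)$. Moreover, $D_t'(q)=\mathrm{bias}_t$ and $D_t'(0)=b\,\mathrm{bias}_{t-1}$, with $\mathrm{bias}_0=0$.

*Part 1.* Since $D_t\ge0$ on $[0,\infty)$, inequality (B.6) is now available at every date. Apply (B.4), (B.6) and (B.7) to the dates $t_0+1,\dots,t_0+n$, and use $\sum_{j<n}b^jq=q\tau(1-b^n)$.

*Part 2.* By convexity, $H_t=q\psi_t'(q)-\psi_t(q)\le q[\psi_t'(q)-\psi_t'(0)]$. Hence

$$\mathbb EH_t\le q\,[\,q-\mathrm{bias}_t+b\,\mathrm{bias}_{t-1}].$$

Summing over $t$ gives the result.

*Part 3.* Here constants may depend on $q$ and $\kappa$, and $\tau\le Cr$. For $\zeta\in[0,2q]$, let $Z=\eta_t(e^{\zeta x})/p_t(e^{\zeta x})$. Given $\mathcal F_{t-1}$, it has mean one and variance at most $Ce^{CM_{t-1}}/N$.

By (B.1), $\mathbb P(M_{t-1}>r^{7/4})\le Cr^{-10}$. Chebyshev's inequality then gives $\mathbb P(|Z-1|>1/r)\le Cr^{-10}$. Also $|\log Z|\le C(1+M_{t-1}+M_t)$. Hence $\mathbb E|\log Z|\to0$, uniformly in $t$ and $\zeta$. It follows that $D_1(q)=o(1)$ and that (B.4) is an equality up to $o(1)$ for $\zeta\in[0,2q]$.

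Put $\zeta_2=(1+b)q$ and $\zeta_3=(1+b+b^2)q$. Then

$$D_t(\zeta_2)=D_t(q)+D_{t+1}(q)+o(1),\qquad D_t(\zeta_3)=D_t(q)+D_{t+1}(q)+D_{t+2}(q)+o(1).$$

We have $2q=(1-\epsilon)\zeta_2+\epsilon\zeta_3$, with $\epsilon=(1-b)/b^2\to0$. Convexity of $\mathbb E\psi_t$ and $D_{t+2}(q)\ge0$ give $D_t(2q)\ge D_t(q)+D_{t+1}(q)-o(1)$. Therefore

$$\mathbb E\log(N/ESS_t)=q^2-D_t(2q)+2D_t(q)\le q^2+D_t(q)-D_{t+1}(q)+o(1).$$

Sum over $t$, and use $D_1(q)=o(1)$ and $D_{n+1}(q)\ge0$. □

# References

Bickel, P., Li, B., and T. Bengtsson (2008). Sharp Failure Rates for the Bootstrap Particle Filter in High Dimensions. arXiv:0805.3287.

Brascamp, H. J., and E. H. Lieb (1976). On Extensions of the Brunn-Minkowski and Prékopa-Leindler Theorems. *Journal of Functional Analysis* **22**, 366–389.

Brunet, E., and B. Derrida (1997). Shift in the Velocity of a Front Due to a Cutoff. *Physical Review E* **56**, 2597–2604.

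Caffarel, M., Del Moral, P., and L. de Montella (2024). On the Mathematical Foundations of Diffusion Monte Carlo. arXiv:2402.04642.

Calvet, L. E., Czellar, V., and E. Ronchetti (2013). Robust Filtering. Working paper, version of June 11. A later version appeared in *Journal of the American Statistical Association* **110** (2015), 1591–1606.

Chatterjee, S., and P. Diaconis (2018). The Sample Size Required in Importance Sampling. *Annals of Applied Probability* **28**, 1099–1135.

Chopin, N. (2004). Central Limit Theorem for Sequential Monte Carlo Methods and Its Application to Bayesian Inference. *Annals of Statistics* **32**, 2385–2411.

Del Moral, P., Gerber, M., and A. Jasra (2026). A Lyapunov Approach to Uniform-in-Time Estimates for Feynman-Kac Particle Models. arXiv:2612.36283.

Del Moral, P., and A. Guionnet (2001). On the Stability of Interacting Processes with Applications to Filtering and Genetic Algorithms. *Annales de l'Institut Henri Poincaré B* **37**, 155–194.

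Derrida, B. (1981). Random-Energy Model: An Exactly Solvable Model of Disordered Systems. *Physical Review B* **24**, 2613–2626.

Desmarais, C., Schertzer, E., and Z. Talyigás (2025). $K$-Branching Random Walk with Noisy Selection: Large Population Limits and Phase Transitions. arXiv:2509.26254.

Douc, R., Moulines, E., and J. Olsson (2014). Long-Term Stability of Sequential Monte Carlo Methods under Verifiable Conditions. *Annals of Applied Probability* **24**, 1767–1802.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and A. Krishnamurthy (2026). Reject, Resample, Repeat: Understanding Parallel Reasoning in Language Model Inference. arXiv:2603.07887.

Gordon, N., Salmond, D., and A. F. Smith (1993). Novel Approach to Nonlinear/Non-Gaussian Bayesian State Estimation. *IEE Proceedings F* **140**, 107–113.

Huber, P. J. (1964). Robust Estimation of a Location Parameter. *Annals of Mathematical Statistics* **35**, 73–101.

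Kong, A., Liu, J. S., and W. H. Wong (1994). Sequential Imputations and Bayesian Missing Data Problems. *Journal of the American Statistical Association* **89**, 278–288.

Pitt, M., and N. Shephard (1999). Filtering via Simulation: Auxiliary Particle Filters. *Journal of the American Statistical Association* **94**, 590–599.

Prékopa, A. (1973). On Logarithmic Concave Measures and Functions. *Acta Scientiarum Mathematicarum* **34**, 335–343.

Tsimring, L. S., Levine, H., and D. A. Kessler (1996). RNA Virus Evolution via a Fitness-Space Model. *Physical Review Letters* **76**, 4440–4443.

Whiteley, N. (2013). Stability Properties of Some Particle Filters. *Annals of Applied Probability* **23**, 2500–2537.

Whiteley, N. (2021). Dimension-Free Wasserstein Contraction of Nonlinear Filters. *Stochastic Processes and Their Applications* **135**, 31–50.
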